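\documentclass[aps,pra,amsmath,amssymb,onecolumn]{revtex4-2}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{From optimality to convergence: A short proof for quantum shot allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Energy estimation on a quantum computer divides a finite shot budget among overlapping groups of Pauli terms.
Zhao, Yao, Sun, and Li showed that the Frank--Wolfe iteration for this allocation problem reduces both the objective error and the best score gap at the rate $O(1/t)$.
Their proof bounds the curvature of the variance along the search segments and then analyzes two sequences of comparison steps.
We give a shorter proof that uses neither curvature nor comparison steps.
The optimality of an exact line search, together with the expansion of a square, shows that the squared score gap is at most a constant times the decrease just achieved.
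Both rates follow by summation, under the original assumptions and with smaller constants.
The same estimate proves the criterion for adding a measurement group.
It also lowers the dependence of the iteration bound on the smallest Hamiltonian coefficient from the inverse sixth power to the inverse first power.
\end{abstract}
\maketitle

\section{Introduction}\label{sec-introduction}

Variational quantum algorithms estimate an energy from repeated Pauli measurements~\cite{peruzzo}, and the number of repetitions, or shots, is one of their main costs~\cite{gonthier}.
Measuring compatible terms together lowers this cost~\cite{crawford}.
When the groups overlap, each Hamiltonian coefficient can also be divided among several measurement batches~\cite{wu,yen}.
Choosing this division together with the shot fractions is a multiresponse $c$-optimal design problem~\cite{sagnol}.
Its optimality conditions have recently been used to certify measurement costs~\cite{zahariev} and to construct additional groups~\cite{zhao}.

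The Frank--Wolfe method~\cite{frank} solves such problems by repeatedly moving weight to the measurement with the highest score.
Its use in optimal design goes back to Wynn and Fedorov~\cite{wynn,fedorov}, and Ahipasaoglu gave a global analysis for $A$-optimal design~\cite{ahipasaoglu}.
The usual proof of the $O(1/t)$ rate assumes bounded curvature~\cite{jaggi}.
This assumption fails for shot allocation because the variance diverges when a term loses all its shots.
General remedies establish local smoothness or generalized self-concordance~\cite{hendrych,dvurechensky,carderera}.
Zhao, Yao, Sun, and Li instead bound the second derivative on the first half of each search segment.
They then compare the line search with one sequence of prescribed steps to control the objective error and with another to control the score gap~\cite[Theorem~1]{zhao}.

A comparison step uses only the fact that the line search does at least as well as a trial point.
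An exact line search also satisfies an optimality condition at the point it returns.
De Klerk, Glineur, and Taylor used such conditions to analyze gradient descent on smooth, strongly convex functions~\cite{deklerk}.
We therefore ask whether this condition can replace the curvature analysis in shot allocation.

We show that it can.
Writing $h_t$ for the objective error and $g_t$ for the score gap, we obtain
\begin{equation}
h_t^2\le g_t^2\le D\,(h_t-h_{t+1})
\label{eq-recurrence}
\end{equation}
with an explicit constant $D$.
This relation gives both parts of the convergence theorem.
Our contribution is its direct derivation from two consecutive iterates.
We retain one estimate from Ref.~\cite{zhao}, a lower bound on the precision matrix, and reprove it in two lines.
Solving Eq.~\eqref{eq-recurrence} by taking reciprocals is a classical step~\cite{nesterov}.
No result from the literature is assumed in the proofs.

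Section~\ref{sec-model} defines the allocation problem and states the bounds to be proved.
Section~\ref{sec-convergence} contains the complete proof.
Section~\ref{sec-consequences} applies the same estimate to candidate groups and small coefficients, and Section~\ref{sec-conclusion} discusses its scope.

\section{Problem formulation}\label{sec-model}

\subsection{Measurement groups and estimator variance}

We use the model and notation of Ref.~\cite{zhao}.
The Hamiltonian is $H=c_0I+\sum_{j=1}^{N_P}c_jP_j$, and every entry of $c=(c_1,\ldots,c_{N_P})^T\in\mathbb R^{N_P}$ is nonzero.
The nonempty groups $\mathcal G=\{G_1,\ldots,G_L\}$ cover $\{1,\ldots,N_P\}$.
Group $G_\alpha$ has a fixed positive-definite covariance matrix $\Gamma_\alpha$, and the matrix $S_\alpha$ extracts the coordinates in $G_\alpha$.
The shot fractions form a vector $a$ in the simplex $\Delta_L=\{a\in\mathbb R^L:a_\alpha\ge0,\ \sum_\alpha a_\alpha=1\}$, whose vertices are $e_1,\ldots,e_L$.
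Define the precision matrices
\begin{equation}
W_\alpha=S_\alpha^T\Gamma_\alpha^{-1}S_\alpha,\qquad
K(a)=\sum_\alpha a_\alpha W_\alpha .
\end{equation}
We call $a$ feasible when $K(a)\succ0$.
Its multiplier vector and objective are then
\begin{equation}
\mu(a)=K(a)^{-1}c,\qquad \Phi(a)=c^T\mu(a).
\end{equation}
For other allocations we set $\Phi(a)=+\infty$, and we write $\Phi^\star=\min_{a\in\Delta_L}\Phi(a)$.
With $M$ shots, $\Phi(a)/M$ is the model variance of the best linear unbiased energy estimator.
Appendix~\ref{app-assignment} records this interpretation and the existence of the minima used below.

\subsection{Group scores and allocation update}

For a positive-semidefinite matrix $Q$, write $\|z\|_Q=(z^TQz)^{1/2}$.
At a feasible allocation, the group scores, the highest score, and the score gap are
\begin{equation}
\omega_\alpha(a)=\|\mu(a)\|_{W_\alpha}^2,\qquad
\omega(a)=\max_\alpha\omega_\alpha(a),\qquad
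g(a)=\omega(a)-\Phi(a).
\end{equation}
For any $b\in\Delta_L$, the quantity $\|\mu(a)\|_{K(b)}^2=\sum_\alpha b_\alpha\omega_\alpha(a)$ is an average of the scores.
It equals $\Phi(a)$ when $b=a$, so $g(a)\ge0$.
The rule $dK^{-1}=-K^{-1}(dK)K^{-1}$ identifies the scores with first derivatives:
\begin{equation}
\left.\frac{d}{d\eta}\Phi\bigl(a+\eta(b-a)\bigr)\right|_{\eta=0^+}
=\Phi(a)-\|\mu(a)\|_{K(b)}^2 .
\label{eq-direction}
\end{equation}

The iteration starts from any feasible $a^{(0)}$.
At step $t$, it selects a group $q$ with the highest score and lets $a^{(t+1)}$ minimize $\Phi$ on the closed segment from $a^{(t)}$ to $e_q$.
Ties may be resolved arbitrarily.
The values $\Phi_t=\Phi(a^{(t)})$ do not increase, so every iterate is feasible.
We write $h_t=\Phi_t-\Phi^\star$ and $g_t=g(a^{(t)})$.

Let $\ell>0$ and $\beta$ be the smallest and largest eigenvalues among all the matrices $\Gamma_\alpha^{-1}$, and let $c_{\min}=\min_{1\le j\le N_P}|c_j|$.
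The constants of Ref.~\cite{zhao} are
\begin{equation}
\kappa=\frac{\ell c_{\min}^2}{\beta\Phi_0},\qquad
C_{\mathrm{FW}}=\frac{64\beta^2\|c\|_2^2}{\kappa^3},\qquad
A=\max\{3\Phi_0,2C_{\mathrm{FW}}\}.
\end{equation}
Theorem~1 of that work states that, for all integers $t\ge0$ and $n\ge2$,
\begin{equation}
h_t\le\frac{A}{t+3},\qquad
\min_{n\le t<2n}g_t\le\frac{A}{n+3}+\frac{C_{\mathrm{FW}}}{2n}.
\label{eq-target}
\end{equation}

\section{Convergence of shot allocation}\label{sec-convergence}

\subsection{Objective error and score gap}

Let $a$ and $b$ be feasible.
Expanding a square and using $K(b)\mu(b)=c$ gives
\begin{equation}
\|\mu(b)-\mu(a)\|_{K(b)}^2=\Phi(b)-2\Phi(a)+\|\mu(a)\|_{K(b)}^2 .
\label{eq-square}
\end{equation}
The left side is nonnegative and the last term is at most $\omega(a)$.
Taking $b$ optimal therefore gives the usual gap bound
\begin{equation}
\Phi(a)-\Phi^\star\le g(a).
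\label{eq-gap}
\end{equation}

\subsection{Decrease in one update}

The same identity, applied at the point returned by the line search, bounds the gap by the decrease achieved.

\begin{proposition}[Decrease in one update]\label{prop-step}
Let $a$ be feasible, and let group $q$ satisfy $\omega_q(a)\ge\Phi(a)$ and $W_q\preccurlyeq RK(a)$ for some $R>0$.
If $a'$ minimizes $\Phi$ on the segment from $a$ to $e_q$, then
\begin{equation}
[\omega_q(a)-\Phi(a)]^2\le4R\,\omega_q(a)\,[\Phi(a)-\Phi(a')].
\label{eq-step}
\end{equation}
\end{proposition}

\begin{proof}
Write $K=K(a)$ and $W=W_q$, and let $\mu,\Phi$ and $\mu',\Phi'$ denote the values at $a$ and $a'$.
Moving from $a'$ toward either endpoint of the segment cannot lower the objective.
Equation~\eqref{eq-direction} at $a'$, with $b=a$ and with $b=e_q$, thus gives
\[
\|\mu'\|_K^2\le\Phi',\qquad \|\mu'\|_W^2\le\Phi'.
\]
The first inequality and Eq.~\eqref{eq-square} for the pair $(a',a)$ yield
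\[
\|\mu-\mu'\|_K^2=\Phi-2\Phi'+\|\mu'\|_K^2\le\Phi-\Phi'.
\]
The second inequality, together with $\Phi'\le\Phi$ and Cauchy--Schwarz, yields
\[
\omega_q(a)-\Phi\le\|\mu\|_W^2-\|\mu'\|_W^2
\le2\mu^TW(\mu-\mu')
\le2\sqrt{\omega_q(a)}\,\|\mu-\mu'\|_W .
\]
Squaring and using $\|\mu-\mu'\|_W^2\le R\|\mu-\mu'\|_K^2$ proves the claim.
\end{proof}

\subsection{Convergence for a fixed group set}

It remains to choose $R$.
Let $\pi_j=\sum_{\alpha:j\in G_\alpha}a_\alpha$ be the fraction of shots that measure term $j$.
The definitions of $\ell$ and $\beta$ give $K(a)\succcurlyeq\ell\operatorname{diag}(\pi)$, $K(a)_{jj}\le\beta\pi_j$, and $W_\alpha\preccurlyeq\beta I$.
If $\Phi(a)\le\Phi_0$, Cauchy--Schwarz applied to the $j$th entry of $c=K(a)\mu(a)$ gives
\begin{equation}
c_j^2\le K(a)_{jj}\,\Phi(a)\le\beta\pi_j\Phi_0,
\qquad\text{and hence}\qquad
K(a)\succcurlyeq\kappa I\succcurlyeq\frac{\kappa}{\beta}W_\alpha .
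\label{eq-floor}
\end{equation}

\begin{theorem}[Convergence for a fixed group set]\label{thm-main}
Set $D=4\beta^2\Phi_0/\kappa^2$.
For all integers $t\ge0$ and $n\ge1$,
\begin{equation}
h_t\le\frac{D}{t+4},\qquad
\min_{n\le t<2n}g_t\le\frac{D}{n}.
\label{eq-rate}
\end{equation}
Moreover, $D\le C_{\mathrm{FW}}/16$, so both bounds in Eq.~\eqref{eq-target} hold.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq-floor}, every iterate admits $R=\beta/\kappa$ and satisfies $\Phi_t\le\omega(a^{(t)})\le R\Phi_t\le R\Phi_0$.
In particular, $R\ge1$ and $h_0\le\Phi_0\le D/4$.
Equations~\eqref{eq-gap} and~\eqref{eq-step} now give
\[
h_t^2\le g_t^2\le4R^2\Phi_0\,(h_t-h_{t+1})=D\,(h_t-h_{t+1}).
\]
As long as $h_{t+1}>0$, it follows that $1/h_{t+1}-1/h_t\ge(h_t-h_{t+1})/h_t^2\ge1/D$.
Thus either $h_t=0$ or $1/h_t\ge(t+4)/D$, which is the first bound.
Summing the displayed relation gives the second:
\[
n\min_{n\le t<2n}g_t^2\le\sum_{t\ge n}g_t^2\le Dh_n\le\frac{D^2}{n}.
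\]
Finally, $K(a^{(0)})\succcurlyeq\kappa I$ gives $\Phi_0\le\|c\|_2^2/\kappa$, so $D\le C_{\mathrm{FW}}/16\le A/32$.
\end{proof}

\section{Candidate groups and small coefficients}\label{sec-consequences}

The proof of the convergence theorem is complete.
We now give two further uses of Proposition~\ref{prop-step}.

\subsection{Evaluating candidate groups}

Group construction in Ref.~\cite{zhao} rests on a score criterion, which is a form of the equivalence theorem of optimal design~\cite{kiefer}.
Let $a^\star$ be optimal for $\mathcal G$, and let $\mathcal D$ be a finite set of additional groups with positive-definite covariances.
Define $W_G$ and $\omega_G$ for $G\in\mathcal D$ as for the existing groups, and indicate the group set of an optimum by a subscript.
The criterion is
\begin{equation}
\Phi_{\mathcal G\cup\mathcal D}^\star<\Phi_{\mathcal G}^\star
\quad\Longleftrightarrow\quad
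\omega_G(a^\star)>\Phi_{\mathcal G}^\star\ \text{for some }G\in\mathcal D .
\end{equation}

To prove it, give the new groups zero shots, which leaves $K(a^\star)$ and $\mu(a^\star)$ unchanged.
Since $K(a^\star)\succ0$, each group $G$ satisfies $W_G\preccurlyeq R_GK(a^\star)$ for some finite $R_G>0$.
If a candidate has score above $\Phi_{\mathcal G}^\star$, Proposition~\ref{prop-step} gives the explicit gain
\begin{equation}
\Phi_{\mathcal G}^\star-\Phi_{\mathcal G\cup\mathcal D}^\star
\ge\frac{[\omega_G(a^\star)-\Phi_{\mathcal G}^\star]^2}{4R_G\,\omega_G(a^\star)}>0 .
\end{equation}
The same proposition shows that no existing group has score above $\Phi_{\mathcal G}^\star$, since $a^\star$ is optimal for $\mathcal G$.
If no candidate does either, the score gap of the enlarged problem is zero, and Eq.~\eqref{eq-gap} excludes any improvement.

\subsection{Dependence on the smallest coefficient}

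With the other parameters fixed, $C_{\mathrm{FW}}$ grows as $c_{\min}^{-6}$ and $D$ grows as $c_{\min}^{-4}$.
Proposition~\ref{prop-step} allows a different $R$ at each iterate, which reduces this dependence further.
Define the dimensionless constant
\begin{equation}
r=\frac{\beta}{\ell}\,\frac{\sqrt{\beta\Phi_0}}{c_{\min}} .
\end{equation}
Equation~\eqref{eq-floor} shows that $r\ge1$.
Also, $\Phi^\star\ge\|c\|_2^2/\beta>0$ because $K(a)\preccurlyeq\beta I$.

\begin{proposition}[Iteration bound]\label{prop-count}
Every iterate satisfies $h_t\le4r\Phi_0/(t+4)$.
For any $\varepsilon>0$, the stopping condition $g_t\le\varepsilon\Phi_t$ holds at some $t<2n$, where $n=\lceil4r(1+1/\varepsilon)\Phi_0/\Phi^\star\rceil$.
\end{proposition}

\begin{proof}
Write $K,\mu,\omega$ for the values at $a^{(t)}$.
The entry $(W_\alpha\mu)_j$ vanishes when $j\notin G_\alpha$ and otherwise has magnitude at most $\sqrt{\beta\omega}$ by Cauchy--Schwarz.
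Hence $c=K\mu$ gives $|c_j|\le\pi_j\sqrt{\beta\omega}$.
Since $K\succcurlyeq\ell\operatorname{diag}(\pi)$ and $W_q\preccurlyeq\beta I$, we may take $R=r\sqrt{\omega/\Phi_0}$.

For an optimal allocation $b$, Cauchy--Schwarz also gives $\Phi_t=\mu(b)^TK(b)\mu\le\sqrt{\Phi^\star\omega}$, the dual bound used for numerical checks in Ref.~\cite{zhao}.
Thus $h_t\le\widetilde g_t$, where $\widetilde g_t=\Phi_t-\Phi_t^2/\omega=\Phi_tg_t/\omega$.
Proposition~\ref{prop-step} and $\Phi_t\le\min\{\omega,\Phi_0\}$ yield
\[
h_t^2\le\widetilde g_t^{\,2}
\le\frac{4r\Phi_t^2}{\sqrt{\omega\Phi_0}}\,(h_t-h_{t+1})
\le4r\Phi_0\,(h_t-h_{t+1}).
\]
This is Eq.~\eqref{eq-recurrence} with $\widetilde g_t$ in place of $g_t$ and $4r\Phi_0$ in place of $D$, and $h_0\le r\Phi_0$.
The two summations in the proof of Theorem~\ref{thm-main} give the bound on $h_t$ and an index $t<2n$ with
$\widetilde g_t\le4r\Phi_0/n\le\Phi_t\,\varepsilon/(1+\varepsilon)$.
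Because $\omega=\Phi_t+g_t$, this implies $g_t\le\varepsilon\Phi_t$.
\end{proof}

The factor $r$ in the iteration bound is needed in general.
Take $m+1$ groups, each containing one term with unit variance, and set
\[
s=\frac{1}{4m},\qquad c=(1,s,\ldots,s)^T,\qquad a^{(0)}=(7/8,s/2,\ldots,s/2)^T.
\]
Then $\Phi(a)=\sum_jc_j^2/a_j$ and $\omega_j(a)=c_j^2/a_j^2$, so $\Phi_0=23/14$, $\Phi_0/\Phi^\star<2$, and $r<6m$.
For $t<m$, one of the last $m$ groups has not yet been selected.
Its fraction is at most $s/2$, and its score is therefore at least $4>2\Phi_t$.
Any tolerance $\varepsilon\le1$ thus requires at least $m>r/6$ updates.
The number of terms grows with $r$ in this example, so it does not exclude better bounds for a fixed number of terms.

\section{Conclusion}\label{sec-conclusion}

We have derived the convergence theorem of Ref.~\cite{zhao} from the optimality of the line search.
The proof examines only the iterates themselves.
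It needs no bounds at trial points along a segment, no second derivative or Taylor remainder, and no schedule of step sizes.
A single recurrence replaces the separate arguments for the objective error and the score gap.
The estimate behind this recurrence also quantifies the gain from an additional group and gives an iteration bound proportional to $1/c_{\min}$.

As in the original theorem, the covariance model is fixed and positive definite, and the linear solves and line searches are exact.
Exactness is used directly in Proposition~\ref{prop-step}, whereas arguments based on comparison steps also cover some approximate searches.
The bounds concern the Frank--Wolfe iteration and do not address the quasi-Newton solver used in the experiments of Ref.~\cite{zhao}.

\appendix
\section{Coefficient assignment and existence of minima}\label{app-assignment}

For completeness, we recall the standard interpretation of $\Phi$~\cite{sagnol,zhao}.
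An unbiased estimator assigns coefficients $x_\alpha$ to the groups with $\sum_\alpha S_\alpha^Tx_\alpha=c$, and $x_\alpha=0$ when $a_\alpha=0$.
Its model variance is $\Psi(x,a)/M$, where $\Psi(x,a)=\sum_{\alpha:a_\alpha>0}x_\alpha^T\Gamma_\alpha x_\alpha/a_\alpha$.
For feasible $a$, the coefficients $x_\alpha^\star=a_\alpha\Gamma_\alpha^{-1}S_\alpha\mu(a)$ satisfy these constraints, and expanding a square gives
\begin{equation}
\sum_{\alpha:a_\alpha>0}\frac{\|x_\alpha-x_\alpha^\star\|_{\Gamma_\alpha}^2}{a_\alpha}
=\Psi(x,a)-2c^T\mu(a)+\|\mu(a)\|_{K(a)}^2=\Psi(x,a)-\Phi(a).
\end{equation}
Thus $x^\star$ is the unique best assignment and has value $\Phi(a)$.
If $K(a)$ is singular, then $K(a)\succcurlyeq\ell\operatorname{diag}(\pi)$ forces some $\pi_j=0$, and no unbiased assignment exists because $c_j\ne0$.

The derivation of Eq.~\eqref{eq-floor} uses only $\Phi(a)\le\Phi_0$.
All such allocations therefore lie in the compact set $\{a\in\Delta_L:K(a)\succcurlyeq\kappa I\}$, on which $\Phi$ is continuous.
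Since any feasible allocation can serve as $a^{(0)}$, the objective attains its minimum on every closed subset of $\Delta_L$ that contains a feasible point.
This covers the simplex and all search segments.

\end{document}
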